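\documentclass[10pt]{article}
\usepackage{amsfonts,amsthm,amsmath,amssymb}
\usepackage[margin=2cm]{geometry}

\newcommand{\Cc}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\iin}{{\rm in}}
\newcommand{\out}{{\rm out}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dist}{dist}

\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assump}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}

\title{A lossless mixed-FEM approximation that conserves the energy decay of a class of port-Hamiltonian systems under every static dissipative boundary condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct a mixed finite element discretization of first-order port-Hamiltonian systems on an interval that adds no dissipation and does not depend on the boundary condition. The systems have no interior damping, and their energy density is piecewise analytic, or piecewise Lipschitz with wave speeds of constant multiplicity. Each wave receives its own mesh. The cells have a common travel time, chosen by simultaneous Diophantine approximation of the total travel times. For every static dissipative boundary condition, we prove that the operator norm of the discrete semigroup converges to that of the exact semigroup at all but countably many times. Hence the fine models are uniformly exponentially stable exactly when the system is exponentially stable, with an arbitrarily small loss in decay rate and overshoot. Neither a multiplier condition nor damping of every component is needed. In contrast, the mixed scheme with one mesh for all components loses uniform stability, whatever the meshes, for an exponentially stable piezoelectric beam with voltage feedback. As applications, boundary observability of conservative systems is preserved in any longer time, and linear quadratic gains converge for stable systems with finitely many distributed inputs.
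\end{abstract}

\section{Introduction.}

A controller for a distributed-parameter system is computed from a finite-dimensional model. If the system is exponentially stable, the models should be stable with constants that do not depend on the mesh. This is the usual hypothesis for the convergence of linear quadratic (LQ) designs \cite{Gibson,Morris}. Standard finite differences and finite elements violate it already for the boundary-damped string \cite{BIW}, and they also lose uniform observability \cite{IZ}.

One remedy is to damp or remove the spurious modes, by numerical viscosity \cite{TZ,RTT,EZ} or by filtering \cite{OE}. Another is the mixed finite element method (MFEM) with piecewise linear trial functions and piecewise constant test functions, also known as the box or order-reduction scheme. It is lossless: energy leaves only through the boundary. Its uniform stability or observability for the string is studied in \cite{BIW,CM,Ervedoza,LG,DMM}, and recently in \cite{Baruah} for variable coefficients. Ayd{\i}n \cite{Aydin} characterizes the one-cell schemes that are uniformly observable for the constant-coefficient string. For the MFEM he obtains the optimal observation time on arbitrary meshes.

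Port-Hamiltonian systems \cite{JZ} describe strings, Timoshenko and piezoelectric beams, transmission lines and networks of these. The work closest to ours is that of Mora and Morris \cite{MM}, who apply the MFEM to a multi-component class with space-varying parameters. They obtain a mesh-independent lower bound on the decay rate when every component is damped at one end and the parameters satisfy a multiplier condition. Many exponentially stable systems satisfy neither hypothesis. Moreover, the purpose of a port-Hamiltonian model is to be built once and then connected to different feedbacks. This raises a question: \emph{is there one lossless discretization that reproduces the decay of the system, whichever dissipative boundary condition is imposed?}

Multiplier estimates are not suited to this question, since they give only sufficient conditions and lower bounds. There is also a real obstacle. Under partial damping, stability can depend on arithmetic relations between the travel times of the waves, and small perturbations of those times can destroy it \cite[Chapter 9]{HVL}, \cite{MO}. Numerical dispersion is a perturbation of this kind.

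In this work we answer the question affirmatively for static boundary conditions and the systems of Assumption \ref{as:1}. We apply the MFEM to each wave on a mesh adapted to its travel time, and we discretize the coupling between waves by a skew-adjoint local average. If $T(t)$ and $T_h(t)$ are the exact and discrete semigroups, Theorem \ref{thm:main} states that, along the admissible meshes of Definition \ref{def:adm},
\[
\|T_h(t)\|\longrightarrow\|T(t)\|\qquad\text{at every continuity point $t>0$ of }\|T(\cdot)\|.
\]
Thus the whole worst-case decay curve converges, although $T_h(t)$ has finite rank and in general cannot converge in norm. Uniform exponential stability, with nearly the exact rate and constant, is a consequence (Theorem \ref{thm:exp}). Theorem \ref{thm:piezo} shows that the scheme of \cite{MM} does not have this property. Section \ref{sec:appl} treats observability and LQ control. We do not treat interior damping or dynamic boundary controllers, and we give no rate for the limit above.

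Several ingredients are classical. Cells of equal travel time go back to Goupillaud \cite{Goupillaud}, and are related to the exactness of the fully discrete string at Courant number one \cite{NZ}. The passage between delays and lossless circuits by the Cayley transform underlies wave digital filters \cite{Fettweis}. The fact that coupling between different speeds is a compact perturbation is due to Neves, Ribeiro and Lopes \cite{NRL}; see \cite{Sbihi} for a resolvent approach to such results. Lemma \ref{lem:dec} is a mesh-uniform version of it. The steps that give convergence of the norms are Lemmas \ref{lem:cayley} and \ref{lem:embed}.

\section{Anisotropic port-Hamiltonian systems in wave variables.}

Consider, for $z(x,t)\in\Cc^n$ and $x\in[0,\ell]$,
\begin{equation}\label{eq:phs}
\partial_t z=P_1\partial_x(\Theta z)+P_0\Theta z,\qquad \mathcal H=\frac12\int_0^\ell z^*\Theta z\dd x .
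\end{equation}
Here $P_1=P_1^*$ is invertible, $P_0=-P_0^*$, and $\Theta(x)$ is Hermitian, bounded and uniformly positive definite. Let $e=\Theta z$. A \emph{dissipative boundary condition} is a set of $n$ independent linear conditions on $(e(0),e(\ell))$ under which $e(\ell)^*P_1e(\ell)\le e(0)^*P_1e(0)$. These are the boundary conditions that give a contraction semigroup \cite[Chapter 7]{JZ}.

\begin{assump}\label{as:1}
The interval splits into finitely many pieces. On each piece, $\Theta$ extends to the closure either as a real-analytic function, or as a Lipschitz function for which the eigenvalues of $P_1\Theta(x)$ have constant multiplicities.
\end{assump}

Jumps are allowed, and there is no restriction on the size or sign of $\Theta'$. Both examples of \cite{MM} are covered. The assumption does exclude some systems of \cite{MM}, namely those whose speeds cross and whose parameters are only $C^1$.

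\begin{prop}\label{prop:normal}
Under Assumption \ref{as:1}, an energy-preserving change of variables that does not depend on the boundary condition turns \eqref{eq:phs}, with any dissipative boundary condition, into
\begin{align}
\frac{1}{c_i(x)}\partial_t a_i+\varsigma_i\,\partial_x a_i&=\sum_{j=1}^m b_{ij}(x)a_j,\qquad x\in(0,1),\quad i=1,\dots,m,\label{eq:wave}\\
a^{\iin}&=Ka^{\out}.\label{eq:bc}
\end{align}
Here $\varsigma_i=\pm1$, the vectors $a^\iin,a^\out\in\Cc^m$ collect the inflow and outflow values, $2\mathcal H=\sum_i\int_0^1|a_i|^2c_i^{-1}\dd x$, and
\begin{itemize}
\item[\rm(W1)] the $c_i$ are positive with $c_i,c_i^{-1}\in L^\infty$, the matrix $b=-b^*$ is in $L^\infty$, and $\|K\|\le1$;
\item[\rm(W2)] for all $i,j$, $b_{ij}=0$ almost everywhere on $\{x:\varsigma_ic_i(x)=\varsigma_jc_j(x)\}$.
\end{itemize}
Only $K$ depends on the boundary condition.
\end{prop}
\begin{proof} See the appendix. \end{proof}

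From now on we consider any system \eqref{eq:wave}--\eqref{eq:bc} that satisfies (W1) and (W2). This includes finite networks of systems \eqref{eq:phs} with static dissipative node conditions.

Let $\theta_i(x)$ be the time that wave $i$ needs to reach $x$ from its inflow end. Thus $\theta_i'=\varsigma_i/c_i$, and the total travel time is $\tau_i=\int_0^1c_i^{-1}\dd x$. Put $\tau_*=\min_i\tau_i$. With $\theta_i$ as the coordinate on line $i$, the state space is $X=\bigoplus_iL^2(0,\tau_i)$ and $\|a\|^2=2\mathcal H$. The generator is
\[
\Ac=\Ac^0+J,\qquad \Ac^0a=-\partial_\theta a,\qquad \langle Ja,f\rangle=\int_0^1f^*b\,a\dd x,
\]
defined on the $H^1$ functions that satisfy \eqref{eq:bc}. The operator $J$ is bounded and skew-adjoint, and classical solutions satisfy
\begin{equation}\label{eq:balance}
\frac{\rm d}{{\rm d}t}\|a\|^2=|a^\iin|^2-|a^\out|^2 .
\end{equation}
We write $T(t)$ and $T^0(t)$ for the contraction semigroups generated by $\Ac$ and $\Ac^0$.

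\section{Mixed-FEM model on travel-time meshes.}

\begin{definition}\label{def:adm}
For $0<h\le\min\{1/4,\tau_*/2\}$, let $N_i$ be an integer nearest to $\tau_i/h$, and let
\[
\eta=\max_i|\tau_i/h-N_i| .
\]
A sequence of pairs $(h,L)$, with $L$ a positive integer, is \emph{admissible} if
\[
h\to0,\qquad \eta\to0,\qquad L\to\infty,\qquad Lh\to0 .
\]
\end{definition}

Admissible sequences always exist. By Dirichlet's theorem, for every integer $Q\geq1$ there is an integer $1\le q\le Q^m$ with $\dist(qQ\tau_i,\Z)\le1/Q$ for all $i$. Take $h=1/(qQ)$ and $L=\lceil\log(1/h)\rceil$. If the $\tau_i$ are commensurate, one can have $\eta=0$. All limits in $h$ below are taken along a fixed admissible sequence.

Divide line $i$ into the cells $I_{ik}=((k-1)h_i,kh_i)$, where $h_i=\tau_i/N_i$ and $1\le k\le N_i$. Then $h_i/h\to1$, and
\begin{equation}\label{eq:near}
|\theta-kh|\le2h\qquad\text{for }\theta\in I_{ik}.
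\end{equation}
Let $Y_h$ be the space of vectors $w=(w_{ik})$ with $\|w\|^2=h\sum|w_{ik}|^2$. We identify $w$ isometrically with the step function in $X$ that equals $\sqrt{h/h_i}\,w_{ik}$ on $I_{ik}$. Define the moving average
\[
(G_hw)_{ik}=\frac1{2L+1}\sum_{|l-k|\le L,\ 1\le l\le N_i}w_{il},
\]
and extend it by zero on $Y_h^\perp$. It is a self-adjoint contraction on $X$, so $J_h=G_hJG_h$ is skew-adjoint and $\|J_h\|\le\|J\|$.

We approximate $a_i$ by a continuous piecewise linear function of $\theta$ with nodal values $a_{i0},\dots,a_{iN_i}$. We test with piecewise constants, give every cell the mass $h$, and use $J_h$ for the coupling. The model is
\begin{equation}\label{eq:scheme}
w_{ik}=\frac{a_{i,k-1}+a_{ik}}2,\qquad
\dot w_{ik}+\frac{a_{ik}-a_{i,k-1}}h=(J_hw)_{ik},
\end{equation}
where $a^\iin=(a_{i0})_i$ and $a^\out=(a_{iN_i})_i$ are related by \eqref{eq:bc}. Equations \eqref{eq:scheme} do not contain $K$, and each involves $O(L)$ unknowns. The average $G_h$ prevents aliasing between the different meshes. It acts only on the coupling, and plays no role when $b=0$.

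Define the shift $U$ on $Y_h$ by
\[
(Uv)_{ik}=v_{i,k-1}\quad(k\ge2),\qquad (Uv)_{i1}=\sum_jK_{ij}v_{jN_j}.
\]
It is a contraction. Let $X_h=\ran(I+U)$, and let $\Pi_h$ be the orthogonal projection of $X$ onto $X_h$.

\begin{prop}\label{prop:ph}
Every solution of \eqref{eq:scheme}, whatever its inflow, satisfies $\frac{\rm d}{{\rm d}t}\|w\|^2=|a^\iin|^2-|a^\out|^2$. With \eqref{eq:bc}, the model is equivalent to the equation on $X_h$
\[
\dot w=\Ac_hw,\qquad \Ac_h=\Ac_h^0+\Pi_hJ_h,\qquad \Ac^0_h=-\frac2h(I-U)(I+U)^{-1}.
\]
In particular it is port-Hamiltonian, and it dissipates only through the boundary condition.
\end{prop}
\begin{proof}
Multiply \eqref{eq:scheme} by $2h\overline{w_{ik}}$, take real parts and sum. The differences telescope, and the coupling term vanishes. This gives the balance.

With $v=(a_{ik})_{k\ge1}$, the model reads $w=\frac12(I+U)v$ and $\dot w=-\frac1h(I-U)v+J_hw$. Since $U$ is a contraction, $\ker(I+U)=\ker(I+U^*)$. Hence $Y_h=X_h\oplus\ker(I+U)$ is an orthogonal decomposition that reduces $U$. The component of the equation in $X_h$ is $\dot w=\Ac_hw$. The other component determines the part of $v$ in $\ker(I+U)$ from $w$.
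\end{proof}

We shall see that $X_h=Y_h$ for small $h$ whenever $T$ is exponentially stable. Define on $X$
\[
T_h(t)=e^{t\Ac_h}\Pi_h,\qquad R_h(s)=(s-\Ac_h)^{-1}\Pi_h,\qquad R(s)=(s-\Ac)^{-1},
\]
and define $T_h^0$, $R_h^0$, $R^0$ in the same way from $\Ac_h^0$ and $\Ac^0$.

\begin{lemma}\label{lem:conv}
If $\re s=1$, then $R(s)$ and $R^0(s)$ are compact, and $R_h(s)\to R(s)$ and $R^0_h(s)\to R^0(s)$ in norm. Moreover, $T_h(t)\to T(t)$ and $T_h(t)^*\to T(t)^*$ strongly, uniformly for bounded $t$.
\end{lemma}
\begin{proof} See the appendix. \end{proof}

\section{Uniform conservation of the energy decay}

Strong convergence gives no upper bound for $\|T_h(t)\|$, because the worst initial state may oscillate faster and faster as $h\to0$. Three lemmas control such states. They do not feel the coupling (Lemma \ref{lem:dec}). Without coupling, they decay at least as fast as under the shift $U$ (Lemma \ref{lem:cayley}). Finally, every orbit of $U$ is imitated by an oscillating solution of the continuous system (Lemma \ref{lem:embed}).

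\begin{lemma}\label{lem:dec}
Let $f_h\to0$ weakly in $X$ and $0<t_1<t_2$. Then
\[
{\rm(a)}\quad\|T_h(t_2)f_h\|\le\|T_h^0(t_1)f_h\|+o(1),\qquad
{\rm(b)}\quad\|T^0(t_2)f_h\|\le\|T(t_1)f_h\|+o(1).
\]
\end{lemma}
\begin{proof} See the appendix. \end{proof}

\begin{lemma}\label{lem:cayley}
Let $0<t_1<t_2$ and $\nu=\lceil t_1/h\rceil$. Then $\|T_h^0(t_2)\|\le\|U^\nu\|+o(1)$.
\end{lemma}
\begin{proof}
The function
\[
\phi(\xi)=\exp\Big(-\frac{2t_2}h\,\frac{1-\xi}{1+\xi}\Big)=\sum_{k\ge0}\phi_k\xi^k
\]
is bounded by $1$ on the unit disc. On the circle $|\xi|=\rho=e^{-\sqrt h}$,
\[
\frac2h\re\frac{1-\xi}{1+\xi}\ge\frac2h\,\frac{1-\rho}{1+\rho}=\frac2h\tanh\frac{\sqrt h}2\ge\frac1{\sqrt h}-\frac{\sqrt h}{12}.
\]
For $k<\nu$ we have $kh<t_1$, so Cauchy's estimate on this circle gives
\[
\epsilon_h:=\sum_{k<\nu}|\phi_k|\le\nu\exp\Big(-\frac{t_2-t_1}{\sqrt h}+\frac{t_2\sqrt h}{12}\Big)\longrightarrow0 .
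\]
Write $\phi(\xi)=\sum_{k<\nu}\phi_k\xi^k+\xi^\nu\psi(\xi)$. By the maximum principle, $|\psi|\le1+\epsilon_h$ on the disc.

Von Neumann's inequality \cite[Chapter I]{NF} states that $\|\psi(V)\|\le\sup_{|\xi|<1}|\psi(\xi)|$ for every Hilbert space operator $V$ with $\|V\|<1$. Therefore $\|\phi(rU)\|\le\epsilon_h+(1+\epsilon_h)\|U^\nu\|$ for $0<r<1$. On $X_h$ the operator $I+U$ is invertible, so there $\phi(rU)\to e^{t_2\Ac_h^0}$ as $r\to1$. Hence $\|T_h^0(t_2)\|\le\|U^\nu\|+2\epsilon_h$.
\end{proof}

\begin{lemma}\label{lem:embed}
Let $0<t_0<t_1$ and $\nu=\lceil t_1/h\rceil$. Then $\limsup\|U^\nu\|\le\|T(t_0)\|$.
\end{lemma}
\begin{proof}
Choose a unit vector $v\in Y_h$ with $\|U^\nu v\|=\|U^\nu\|$, and put $y_i^k=(U^kv)_{iN_i}$ for $k\ge0$. Then
\begin{equation}\label{eq:drec}
y_i^k=(Ky^{k-N_i})_i\quad(k\ge N_i),\qquad
\|U^jv\|^2=h\sum_i\sum_{k=j}^{j+N_i-1}|y_i^k|^2\quad(j\ge0).
\end{equation}
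Likewise, the outflow $y(t)$ of the solution $T^0(t)f$ satisfies $y_i(t)=f_i(\tau_i-t)$ for $t<\tau_i$, and
\begin{equation}\label{eq:crec}
y_i(t)=(Ky(t-\tau_i))_i\quad(t>\tau_i),\qquad
\|T^0(t)f\|^2=\sum_i\int_t^{t+\tau_i}|y_i|^2 .
\end{equation}
Let $\chi$ be the $1$-periodic function equal to $1$ on $(0,\frac12)$ and to $-1$ on $(\frac12,1)$. Put
\[
\tilde y(t)=y^{\lfloor t/h\rfloor}\chi(t/h).
\]
This function is constant between consecutive points of $\frac h2\Z$, and $\tilde y_i(t)=(K\tilde y(t-N_ih))_i$ for $t>N_ih$.

Define $f_h\in X$ by requiring $y_i=\tilde y_i$ on $(0,\tau_i)$. Since $\tau_i\le(N_i+\eta)h$,
\[
\|f_h\|^2\le1+\eta h|Ky^0|^2\le1+\eta .
\]
Also, $\tilde y$ has mean zero on each interval $(kh,(k+1)h)$. Testing against continuous functions shows that $f_h\to0$ weakly.

We claim that, for every integer $r\ge0$,
\begin{equation}\label{eq:claim}
y(t)=\tilde y(t)\qquad\text{for a.e. }t\in(0,(r+1)\tau_*)\text{ with }\dist\big(t,\tfrac h2\Z\big)>r\eta h .
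\end{equation}
For $r=0$ this is the definition of $f_h$. Let $r\ge1$, assume the claim for $r-1$, and fix $t$ as in \eqref{eq:claim} and a component $i$. If $t<\tau_i$, there is nothing to prove. If $t>\tau_i$, the points $t-\tau_i$ and $t-N_ih$ differ by at most $\eta h$. They therefore lie between the same two points of $\frac h2\Z$, and $t-\tau_i$ satisfies the conditions of \eqref{eq:claim} for $r-1$. Hence
\[
y_i(t)=(K\tilde y(t-\tau_i))_i=(K\tilde y(t-N_ih))_i=\tilde y_i(t),
\]
which proves the claim.

Fix $r\ge1$, independent of $h$, with $(r+1)\tau_*>t_1+1+\max_i\tau_i$. The points excluded in \eqref{eq:claim} fill a fraction at most $4r\eta$ of each interval $(kh,(k+1)h)$. The remaining points of $(\nu h,(\nu+N_i)h)$ lie in $(\nu h,\nu h+\tau_i)$. Comparing \eqref{eq:drec} and \eqref{eq:crec}, we obtain
\[
(1-4r\eta)\|U^\nu\|^2\le\|T^0(\nu h)f_h\|^2\le\|T^0(t_1)f_h\|^2 .
\]
By Lemma \ref{lem:dec}(b), $\|T^0(t_1)f_h\|\le\sqrt{1+\eta}\,\|T(t_0)\|+o(1)$. Since $\eta\to0$, the lemma follows.
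\end{proof}

\begin{theorem}\label{thm:main}
Assume {\rm(W1)} and {\rm(W2)}, and fix an admissible sequence. For every $K$ with $\|K\|\le1$ and every $t>0$,
\begin{equation}\label{eq:main}
\|T(t)\|\le\liminf_{h\to0}\|T_h(t)\|\le\limsup_{h\to0}\|T_h(t)\|\le\lim_{t'\uparrow t}\|T(t')\| .
\end{equation}
In particular, $\|T_h(t)\|\to\|T(t)\|$ for all but countably many $t$.
\end{theorem}
\begin{proof}
The first inequality follows from the strong convergence in Lemma \ref{lem:conv}. For the last, let $0<t_0<t_1<t_2<t$. Lemmas \ref{lem:cayley} and \ref{lem:embed} give
\begin{equation}\label{eq:ess}
\limsup\|T_h^0(t_2)\|\le\|T(t_0)\| .
\end{equation}
Choose unit vectors $g_h$ with $\|T_h(t)g_h\|=\|T_h(t)\|$. Pass to a subsequence that realizes the upper limit in \eqref{eq:main} and along which $g_h$ converges weakly, say to $g$. Put $f_h=g_h-g$, so that $\|f_h\|^2\to1-\|g\|^2$.

By Lemma \ref{lem:conv}, $T_h(t)g\to T(t)g$ strongly. Since the adjoints converge strongly, $T_h(t)f_h\to0$ weakly. Using Lemma \ref{lem:dec}(a) and then \eqref{eq:ess},
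\begin{align*}
\|T_h(t)\|^2&=\|T(t)g\|^2+\|T_h(t)f_h\|^2+o(1)\\
&\le\|T(t)g\|^2+\|T^0_h(t_2)f_h\|^2+o(1)\\
&\le\|T(t_0)\|^2\big(\|g\|^2+\|f_h\|^2\big)+o(1)=\|T(t_0)\|^2+o(1).
\end{align*}
Let $t_0\uparrow t$. The final statement holds because $\|T(\cdot)\|$ is nonincreasing.
\end{proof}

\subsection{Exponential stability and decay rate}

Let $\omega_0=\lim_{t\to\infty}t^{-1}\log\|T(t)\|$. Let $\sigma_{\max}(\cdot)$ denote the supremum of the real parts of the eigenvalues.

\begin{theorem}\label{thm:exp}
Under the hypotheses of Theorem \ref{thm:main}, the following statements hold.
\begin{itemize}
\item[\rm(a)] Suppose that $\|T(t)\|\le Me^{-\alpha t}$ for all $t\geq0$, with $\alpha>0$. Let $M'>M$ and $0<\alpha'<\alpha$. Then, for all small $h$, $X_h=Y_h$ and
\[
\|T_h(t)\|\le M'e^{-\alpha't}\qquad\text{for all }t\ge0 .
\]
\item[\rm(b)] Conversely, a bound $\|T_h(t)\|\le Me^{-\alpha t}$ for all small $h$ implies the same bound for $T$.
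\item[\rm(c)] $\sigma_{\max}(\Ac)\le\liminf\sigma_{\max}(\Ac_h)\le\limsup\sigma_{\max}(\Ac_h)\le\omega_0$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Choose $t_*$ with $Me^{-\alpha t_*}<e^{-\alpha't_*}$. By \eqref{eq:main}, $\limsup\|T_h(t)\|\le Me^{-\alpha t}$ for each $t$. Apply this at the points of a fine partition of $[0,t_*]$, and use that $\|T_h(\cdot)\|$ is nonincreasing. For small $h$ we get $\|T_h(t)\|\le M'e^{-\alpha t}$ on $[0,t_*]$, and also $\|T_h(t_*)\|\le e^{-\alpha't_*}$. The semigroup property gives the bound. Lemma \ref{lem:embed} with $t_0=t_*$ shows that a power of $U$ has norm less than one for small $h$. Thus $I+U$ is invertible.

(b) This follows from the first inequality in \eqref{eq:main}.

(c) Since $R_h(1)\to R(1)$ in norm and $R(1)$ is compact, every eigenvalue of $\Ac$ is a limit of eigenvalues of $\Ac_h$. This gives the first inequality. For the last, $\sigma_{\max}(\Ac_h)\le t^{-1}\log\|T_h(t)\|$. Hence the upper limit is at most $t^{-1}\log\|T(t-1)\|$ for all $t>1$, and we let $t\to\infty$.
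\end{proof}

\begin{remark}
For a given system and given $M'$ and $\alpha'$, a fixed stencil suffices. There are $\eta_0$, $L_0$ and $h_0$ such that {\rm(a)} holds whenever $\eta\le\eta_0$, $L\ge L_0$ and $Lh\le h_0$. Otherwise the counterexamples would form an admissible sequence.
\end{remark}

\subsection{Example: Piezoelectric beam}

Consider the beam of \cite{MM,MO} on $[0,1]$, with constant positive diagonal matrices $\Theta_q$ and $\Theta_p$ and with voltage feedback only:
\begin{gather*}
\Theta_q^{-1}\partial_te^q=A\,\partial_xe^p,\qquad \Theta_p^{-1}\partial_te^p=A^\top\partial_xe^q,\qquad A=\begin{bmatrix}1&0\\-\gamma&1\end{bmatrix},\\
e^p(0)=0,\qquad A^\top e^q(1)=-\diag(0,\kappa)\,e^p(1),\qquad \gamma\ne0,\quad\kappa>0 .
\end{gather*}
The damping matrix is singular, so the stability theorem of \cite{MM} does not apply. Their scheme is still defined, and it extends to any partition of $[0,1]$ shared by all components.

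Take the singular value decomposition $\Theta_q^{1/2}A\Theta_p^{1/2}=V_q\diag(c_1,c_2)V_p^\top$, and put $e^q=\Theta_q^{1/2}V_qu$ and $e^p=\Theta_p^{1/2}V_pv$. This change of variables commutes with the scheme, and gives
\begin{equation}\label{eq:piezo}
\partial_tu_i=c_i\partial_xv_i,\quad\partial_tv_i=c_i\partial_xu_i,\quad v_i(0)=0,\quad c_iu_i(1)=-g_i\,g^\top v(1),\qquad i=1,2 .
\end{equation}
The energy is $\frac12\int(|u|^2+|v|^2)$, and $g$ is a positive multiple of $V_p^\top[0\ \ 1]^\top$. Since $\gamma\ne0$, the matrix $\Theta_p^{1/2}A^\top\Theta_qA\Theta_p^{1/2}$ is not diagonal. Hence $c_1>c_2$ and $g_1g_2\ne0$.

Assume that $c_1/c_2=p/q$, where $p$ and $q$ are coprime and of opposite parity. Then the beam is exponentially stable \cite{MO}, for the following reason. The travel times are $q\tau$ and $p\tau$ for some $\tau>0$. So $T(\tau)$ acts as the matrix $U$ with $h=\tau$, and it suffices to exclude imaginary eigenvalues $i\omega$ of the generator. An eigenfunction would satisfy $g^\top v(1)=0$ and $u(1)=0$. This forces $\cos(q\tau\omega)=\cos(p\tau\omega)=0$, which is impossible for opposite parities.

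\begin{theorem}\label{thm:piezo}
For this beam, let $\widehat\Ac$ be the generator of the MFEM of \cite{MM} on any partition shared by all components, with largest cell $\bar h$. There is a constant $C$, depending only on the beam, such that for all sufficiently small $\bar h$
\[
\|e^{t\widehat\Ac}\|\ge1-Ct\,\bar h^{2/3}\qquad\text{for all }t\ge0
\]
in the energy norm. Hence no such sequence of models with $\bar h\to0$ is uniformly exponentially stable.
\end{theorem}
\begin{proof}
Let $d_1,\dots,d_N$ be the cell lengths. At frequency $\omega$, the interior equations for wave $i$ have the solution whose values $(u_i,v_i)$ at node $k$ are $(\cos\varphi_{ik},\sqrt{-1}\sin\varphi_{ik})$, where
\[
\varphi_{ik}=\sum_{l\le k}2\arctan\frac{\omega d_l}{2c_i}.
\]
Write $\varphi_i(\omega)=\varphi_{iN}$. Suppose that $\cos\varphi_1(\omega_1)=\cos\varphi_2(\omega_2)=0$. The two solutions are orthogonal and have $u(1)=0$. A nonzero combination $f$ of them has $g^\top v(1)=0$, so it satisfies the boundary conditions in \eqref{eq:piezo}. Thus $\|(\widehat\Ac-i\omega_1)f\|\le|\omega_1-\omega_2|\|f\|$, and
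\[
\|e^{t\widehat\Ac}\|\ge1-t|\omega_1-\omega_2| .
\]

It remains to find two such frequencies that are close. Let
\[
F(\omega)=p\varphi_1(\omega)-q\varphi_2(\omega)=\sum_l\psi(\omega d_l),\qquad
\psi(\xi)=2p\arctan\frac\xi{2c_1}-2q\arctan\frac\xi{2c_2}.
\]
Since $p/c_1=q/c_2$ and $c_1>c_2$, the derivative $\psi'(\xi)$ is comparable to $\xi^2/(1+\xi^4)$. Hence $\psi(\xi)$ is comparable to $\min\{\xi^3,1\}$, and $\omega F'(\omega)\le CF(\omega)$.

The function $F$ increases from $0$ to $N(p-q)\pi$, so $F(\omega_*)=\pi/2$ for some $\omega_*$. From $F(\omega)\le C\omega^3\bar h^2$ we get $\omega_*\ge C^{-1}\bar h^{-2/3}$. On $[\omega_*/2,2\omega_*]$ we have $F\le C$ and $0\leq F'\le C/\omega_*$. In particular, at most $C$ cells have $2\omega_*d_l\ge1$. For small $\bar h$ the other cells have total length at least $1/2$. Therefore $\varphi_1',\varphi_2'\ge C^{-1}$ on this interval.

Since $p-q$ is odd, the equation $p(n_1+\frac12)-q(n_2+\frac12)=\frac12$ has integer solutions, and $n_1$ runs through a residue class modulo $q$. We can therefore choose a solution and a frequency $\omega_1$ with $\varphi_1(\omega_1)=(n_1+\frac12)\pi$ and $|\omega_1-\omega_*|\le C$. Then
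\[
q\big|\varphi_2(\omega_1)-(n_2+\tfrac12)\pi\big|=|F(\omega_*)-F(\omega_1)|\le C/\omega_* .
\]
Hence $\varphi_2(\omega_2)=(n_2+\frac12)\pi$ for some $\omega_2$ with $|\omega_2-\omega_1|\le C/\omega_*\le C\bar h^{2/3}$.
\end{proof}

For this beam, $b=0$ and the choice $h=\tau/r$ gives $\eta=0$. Model \eqref{eq:scheme} is then the same MFEM, with $qr$ equal cells for the fast wave and $pr$ equal cells for the slow one. By Theorems \ref{thm:main} and \ref{thm:exp}, this change alone restores uniform stability and the decay curve as $r\to\infty$, for every $\kappa>0$.

\section{Application to observability and linear quadratic control}\label{sec:appl}

Throughout this section we assume (W1) and (W2) and fix an admissible sequence. We first consider conservative systems, for which any subset of the outgoing waves, or of their linear combinations, is measured. The proof compares the system with a damped one, as in \cite{Haraux}.

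\begin{theorem}\label{thm:obs}
Let $K$ be unitary and let $\mathsf P$ be an orthogonal projection in $\Cc^m$. Suppose that the classical solutions of \eqref{eq:wave}--\eqref{eq:bc} satisfy $\|a(0)\|^2\le C_0\int_0^{t_0}|\mathsf Pa^\out|^2\dd t$. Then for every $t_1>t_0$ there is a constant $C_1$ such that, for all small $h$, every solution of \eqref{eq:scheme} and \eqref{eq:bc} satisfies
\[
\|w(0)\|^2\le C_1\int_0^{t_1}|\mathsf Pa^\out|^2\dd t .
\]
\end{theorem}
\begin{proof}
Let $\widetilde T$ and $\widetilde T_h$ correspond to the boundary matrix $K(I-\mathsf P)$. Take a smooth initial state with compact support in each line. Let $a$ and $\tilde a$ be the conservative and damped solutions, and put $d=a-\tilde a$. Then $d(0)=0$ and $d^\iin=Kd^\out+K\mathsf P\tilde a^\out$.

Choose $\mu$ with $e^{\mu\tau_*}=3$. The function $V=\sum_i\int e^{\mu\theta}|d_i|^2\dd\theta$ satisfies
\[
\dot V\le CV+|d^\iin|^2-3|d^\out|^2\le CV+2|\mathsf P\tilde a^\out|^2-|d^\out|^2 .
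\]
Gronwall's lemma gives $\int_0^{t_0}|d^\out|^2\le C\int_0^{t_0}|\mathsf P\tilde a^\out|^2$. By the hypothesis and \eqref{eq:balance},
\[
\|a(0)\|^2\le C\int_0^{t_0}|\mathsf P\tilde a^\out|^2=C\big(\|a(0)\|^2-\|\widetilde T(t_0)a(0)\|^2\big).
\]
Such initial states are dense, so $\|\widetilde T(t_0)\|<1$. By Theorem \ref{thm:main}, $\|\widetilde T_h(t_1)\|\le\rho<1$ for small $h$. By Theorem \ref{thm:exp}, the damped model has the state space $Y_h$.

Now let $w$ and $\tilde w$ be the discrete conservative and damped solutions with the same initial state. Their difference has $d^\iin=K\big((I-\mathsf P)d^\out+\mathsf Pa^\out\big)$. Proposition \ref{prop:ph} gives $\frac{\rm d}{{\rm d}t}\|w-\tilde w\|^2\le|\mathsf Pa^\out|^2$. Therefore
\[
\|w(0)\|=\|w(t_1)\|\le\rho\|w(0)\|+\Big(\int_0^{t_1}|\mathsf Pa^\out|^2\dd t\Big)^{1/2},
\]
and we take $C_1=(1-\rho)^{-2}$.
\end{proof}

Next let $B\in\mathcal L(\Cc^l,X)$ and $W\in\mathcal L(X)$. Consider $\dot a=\Ac a+Bu$ with the cost $\int_0^\infty(\|Wa\|^2+|u|^2)\dd t$, and the model $\dot w=\Ac_hw+\Pi_hBu$ with the same cost. Let $\mathcal P$ and $\mathcal P_h$ be the Riccati operators, with $\mathcal P_h=0$ on $X_h^\perp$. The optimal gains are $F=B^*\mathcal P$ and $F_h=B^*\mathcal P_h$. Given Theorem \ref{thm:exp}, the next result follows the standard argument \cite{Gibson,Morris}, which we include.

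\begin{theorem}
If $T$ is exponentially stable, then $\mathcal P_h\to\mathcal P$ strongly and $\|F_h-F\|\to0$. For small $h$, the feedback $u=-F_ha$ makes the continuous system exponentially stable, and its cost converges to the optimal cost.
\end{theorem}
\begin{proof}
Let $\Psi f=WT(\cdot)f$ and $(\Phi u)(t)=\int_0^tWT(t-r)Bu(r)\dd r$, with values in $L^2(0,\infty;X)$. Minimizing $\|\Psi f+\Phi u\|^2+\|u\|^2$ gives $\mathcal P=\Psi^*(I+\Phi\Phi^*)^{-1}\Psi$. The same formula holds for the model, with $T_h$ in place of $T$.

Lemma \ref{lem:conv}, Theorem \ref{thm:exp}(a) and dominated convergence show that $\Psi_h\to\Psi$ and $\Psi_h^*\to\Psi^*$ strongly. They also give $\int_0^\infty\|T_h(t)B-T(t)B\|\dd t\to0$, so $\Phi_h\to\Phi$ in norm. Hence $\mathcal P_h\to\mathcal P$ strongly. Since $B$ has finite rank, $F_h=(\mathcal P_hB)^*\to F$ in norm.

The optimal controls are square integrable, hence so are the optimal states. By Datko's lemma \cite[Chapter 8]{JZ}, $\Ac-BF$ is exponentially stable. The operators $\Ac-BF_h$ are perturbations of it that tend to zero in norm. For small $h$, their semigroups therefore have a common exponential bound and converge in norm, which gives the remaining claims.
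\end{proof}

\section*{Appendix}

\subsection*{Proof of Proposition \ref{prop:normal}.}

On each piece write $\Theta^{1/2}P_1\Theta^{1/2}=-V\Lambda V^*$, with $V$ unitary, $\Lambda$ real diagonal and both Lipschitz. In the analytic case this is Rellich's theorem on analytic Hermitian families. In the other case the spectral projections are Lipschitz, and $V$ is obtained by transporting an eigenbasis along them \cite[Chapter II, \S\S4 and 6]{Kato}. In both cases, two diagonal entries of $\Lambda$ are either identical or equal at only finitely many points. The matrix $\Sigma=\operatorname{sign}\Lambda$ is constant.

Put $S=\Theta^{1/2}V|\Lambda|^{-1/2}$ and $e=Sa$. Then $S^*\Theta^{-1}S=|\Lambda|^{-1}$ and $S^*P_1S=-\Sigma$, so
\[
|\Lambda|^{-1}\partial_ta+\Sigma\,\partial_xa=ba,\qquad b=S^*P_1S'+S^*P_0S,\qquad b+b^*=(S^*P_1S)'=0 .
\]
Let $b^{\rm d}$ be the block diagonal part of $b$, where the blocks are the groups of identical entries of $\Lambda$. Solve $Z'=\Sigma b^{\rm d}Z$ with $Z=I$ at one end of the piece. Then $Z$ is unitary, Lipschitz and block diagonal. Replacing $S$ by $SZ$ replaces $b$ by $Z^*(b-b^{\rm d})Z$, which gives (W2).

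Rescale every piece to $(0,1)$ and stack the systems, with no interior coupling between different pieces. The boundary condition and the continuity of $e$ at the interfaces define an $m$-dimensional space of pairs $(a^\iin,a^\out)$. Since $e^*P_1e=-a^*\Sigma a$, we have $|a^\iin|\le|a^\out|$ on this space. It is therefore the graph of a contraction $K$. \qed

\subsection*{Proof of Lemma \ref{lem:conv}.}

Let $\re s=1$, so that all four resolvents have norm at most one. Integration along the lines shows that $R^0(s)$ has the bounded kernel
\begin{equation}\label{eq:ker}
e^{-s\theta}\big[\delta_{ij}\mathbf 1_{\theta'<\theta}+M_{ij}\big]e^{s\theta'},\qquad M=(I-KE)^{-1}KE,\quad E=\diag(e^{-s\tau_i}).
\end{equation}
Thus $R^0$ is compact, and so is $R=R^0(I+JR)$. The kernel is bounded uniformly in $s$.

For the model, put
\[
\beta=\frac1{1+sh/2},\qquad\zeta=\frac{1-sh/2}{1+sh/2},\qquad\text{so that}\quad|\beta|\le1,\quad|\zeta|^2=1-2h|\beta|^2 .
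\]
The equations $sw_{ik}+(a_{ik}-a_{i,k-1})/h=f_{ik}$ are equivalent to
\[
a_{ik}=\zeta a_{i,k-1}+h\beta f_{ik},\qquad w_{ik}=\beta a_{i,k-1}+\tfrac h2\beta f_{ik}.
\]
Solving with \eqref{eq:bc}, we find $R_h^0(s)=Q_h(s)+O(h)$ in norm, uniformly in $s$. Here $Q_h$ is the integral operator whose kernel on $I_{ik}\times I_{jl}$ is
\begin{equation}\label{eq:kerh}
\frac h{\sqrt{h_ih_j}}\,\zeta^{k-1}\beta^2\big[\delta_{ij}\mathbf 1_{l<k}+(M_h)_{ij}\big]\zeta^{-l},\qquad M_h=(I-KE_h)^{-1}KE_h,\quad E_h=\diag(\zeta^{N_i}).
\end{equation}
Since $\|E_h\|\le e^{-|\beta|^2\tau_*/2}$, we have $\|\beta^2M_h\|\le2/\tau_*$. Since $1-2h\le|\zeta|^2\le1$, the powers $\zeta^{\pm k}$ with $k=O(1/h)$ are bounded. Both bounds are uniform in $h$ and $s$.

For fixed $s$, \eqref{eq:near} shows that \eqref{eq:kerh} converges boundedly and almost everywhere to \eqref{eq:ker}. Hence $R_h^0\to R^0$ in Hilbert--Schmidt norm up to the $O(h)$ term, and so in operator norm. Since $Lh\to0$, we have $G_h\to I$ and $J_h\to J$ strongly. From $R_h=(I+R_hJ_h)R_h^0$ and $R=R^0(I+JR)$,
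\[
R_h-R=R_h(J_h-J)R+(I+R_hJ_h)(R_h^0-R^0)(I+JR).
\]
This tends to zero in norm, because $R$ is compact. The adjoints then converge in norm too, and $\Pi_h\to I$ strongly because the range of $R$ is dense. By the Trotter--Kato theorem \cite{IK}, strong convergence of the resolvents of contraction semigroups implies strong convergence of the semigroups, uniformly for bounded times. This completes the proof. \qed

\subsection*{Proof of Lemma \ref{lem:dec}.}

\emph{Step 1: an oscillatory integral.} For $s\in\Cc$ let
\[
\mathcal O(s)=\max_{j,k}\ \sup_I\Big|\int_Ib_{jk}(x)\,e^{s(\theta_j(x)-\theta_k(x))}\dd x\Big|,
\]
where $I$ ranges over the subintervals of $(0,1)$. The function $\theta_j-\theta_k$ is Lipschitz. By (W2), its derivative is nonzero almost everywhere on $\{b_{jk}\ne0\}$. By the area formula, it maps the measure $\mathbf 1_Ib_{jk}\dd x$ to an absolutely continuous measure. The Riemann--Lebesgue lemma therefore applies for fixed $I$ and $\re s$. The integrals are equicontinuous in the endpoints of $I$ and in $\re s$. Hence $\mathcal O(s)\to0$ when $|s|\to\infty$ with $\re s$ bounded.

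\emph{Step 2: high frequencies.} Let $\re s=1$. By \eqref{eq:ker}, the kernel of $R^0JR^0$ is bounded by $C\mathcal O(s)$. So $\|R^0JR^0\|\to0$ as $|s|\to\infty$. We prove the discrete counterpart:
\begin{equation}\label{eq:high}
\|R_h^0(s_h)J_hR_h^0(s_h)\|\to0\qquad\text{whenever }\re s_h=1\text{ and }|s_h|\to\infty .
\end{equation}
We may replace $R_h^0$ by $Q_h$. By \eqref{eq:kerh} and the symmetry of $G_h$, each value of the kernel of $Q_hG_hJG_hQ_h$ is a sum of a bounded number of terms
\[
\int_0^1(G_h\phi)(\theta_j(x))\,b_{jk}(x)\,(G_h\psi)(\theta_k(x))\dd x,
\]
with uniformly bounded coefficients. Here $\phi$ equals $\zeta^{-l}$ on $I_{jl}$ for $l$ in an interval of indices, and vanishes elsewhere. Likewise, $\psi$ equals $\zeta^l$ on $I_{kl}$ for $l$ in an interval of indices, and vanishes elsewhere.

Outside $O(L)$ cells, $G_h\phi=D\phi$ and $G_h\psi=D\psi$, where
\[
D=\frac1{2L+1}\sum_{|l|\le L}\zeta^l,\qquad|D|\le C\min\Big\{1,\frac1{L|1-\zeta|}\Big\}.
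\]
Each term therefore equals $D^2\int\phi\,b_{jk}\psi\dd x+O(Lh)$. After passing to a subsequence, there are two cases.

If $|1-\zeta|$ is bounded below, then $D\to0$ because $L\to\infty$.

If $\zeta\to1$, then $s_hh\to0$. Write $\zeta=e^{-\tilde sh}$ with $\tilde sh\to0$. Then $\tilde s/s_h\to1$, so $|\tilde s|\to\infty$, while $\re\tilde s=-h^{-1}\log|\zeta|$ is bounded. By \eqref{eq:near}, on their supports $\phi=e^{\tilde s\theta_j}+O(|\tilde s|h)$ and $\psi=e^{-\tilde s\theta_k}+O(|\tilde s|h)$. The supports intersect in an interval of $x$. Hence the integral is at most $\mathcal O(\tilde s)+O(|\tilde s|h)$, which tends to zero.

In both cases the kernel tends to zero uniformly, and \eqref{eq:high} follows.

\emph{Step 3: the time domain.} Put
\[
\Delta_h=R_h-R_h^0=R_hJ_hR_h^0=R_h^0J_hR_h^0(I+J_hR_h).
\]
By \eqref{eq:high}, applied to subsequences,
\[
\epsilon(\Omega):=\limsup_{h\to0}\ \sup_{|\omega|\ge\Omega}\|\Delta_h(1+i\omega)\|\longrightarrow0\qquad\text{as }\Omega\to\infty .
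\]
Plancherel's theorem gives
\begin{equation}\label{eq:planch}
\int_0^\infty e^{-2t}\|(T_h(t)-T_h^0(t))f_h\|^2\dd t=\frac1{2\pi}\int_{\mathbb R}\|\Delta_h(1+i\omega)f_h\|^2\dd\omega .
\end{equation}
For fixed $s$, Lemma \ref{lem:conv} shows that $\Delta_h(s)$ converges in norm to a compact operator. Thus $\Delta_h(s)f_h\to0$, and the integral over $|\omega|\le\Omega$ tends to zero by dominated convergence.

For the rest, let $\mu>0$. The identity $R_h^0(s)=R_h^0(s+\mu)+\mu R_h^0(s)R_h^0(s+\mu)$ gives
\[
\|\Delta_h(s)f_h\|\le\big(\|J\|+\mu\|\Delta_h(s)\|\big)\,\|R_h^0(s+\mu)f_h\| .
\]
Since $T_h^0$ is contractive, Plancherel's theorem also gives
\[
\frac1{2\pi}\int_{\mathbb R}\|R_h^0(1+\mu+i\omega)f_h\|^2\dd\omega\le\frac{\|f_h\|^2}{2\mu}.
\]
The upper limit of \eqref{eq:planch} is therefore at most $(\|J\|+\mu\epsilon(\Omega))^2\sup_h\|f_h\|^2/(2\mu)$. Letting $\Omega\to\infty$ and then $\mu\to\infty$ shows that \eqref{eq:planch} tends to zero.

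Finally, for $t_1<t<t_2$, contractivity gives
\[
\|T_h(t_2)f_h\|\le\|T_h(t)f_h\|\le\|T_h^0(t_1)f_h\|+\|(T_h(t)-T_h^0(t))f_h\| .
\]
Averaging over $t$ proves (a). The same argument with $R-R^0$ in place of $\Delta_h$ shows that $(T-T^0)f_h\to0$ in $L^2(t_1,t_2;X)$. Exchanging the roles of the two semigroups in the last display proves (b). \qed

\end{document}
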